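\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{hyps}[theo]{Assumptions}
\newtheorem{rem}[theo]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal nonparametric estimation of hidden piecewise-deterministic Markov processes from the record of their jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric methods for piecewise-deterministic Markov processes require the state to be observed. We suppose instead that one only records the time of each jump, whether it was forced by the boundary and, in dimension $d\geq2$, the flow line on which it occurred. We show that this record determines both the jump rate and the transition kernel, up to a change of coordinates along the flow, and we obtain their minimax rates of estimation. When the transition density is Lipschitz and bounded below, a jump rate of smoothness $s$ is estimated at the optimal rate $n^{-s/(2s+2+d)}$. When this density is only $\gamma$-H\"older with $\gamma<1$, the optimal rate drops to $(\log n)^{-2s/(1-\gamma)}$. We find the exact modulus of continuity at which polynomial rates are lost. We also prove that growth-fragmentation processes without boundary are identifiable from their jump times alone, and we give the minimax rate for their jump rate.
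\end{abstract}

\tableofcontents

\section{Introduction}

A piecewise-deterministic Markov process (PDMP), in the sense of Davis \cite{Dav}, follows a flow $\Phi$ until it jumps. A jump is either spontaneous, with state-dependent rate $\lambda$, or forced, when the flow hits the boundary of the state space. A transition kernel $\Q$ then provides the new starting point. A repairable system is a typical example: wear accumulates, failures occur at a rate depending on the wear, maintenance is triggered at a threshold, and each intervention has a random effect.

\smallskip

Aza\"is and Muller-Gueudin \cite{AMG} have built nonparametric estimators of $\lambda(x)$ in any dimension and in the presence of forced jumps. Their data are the post-jump locations and the inter-jumping times, and their estimators are indexed by the reverse flow issued from $x$. The conditional law of the inter-jumping times is estimated in \cite{ADG} and the transition kernel in \cite{Az}. One-dimensional processes are studied in \cite{Kr,KS}, and the usual rate $n^{-s/(2s+1)}$ is shown in \cite{KS} to be minimax up to a logarithm. We refer to \cite{AD} for a recent comparison of these methods. All of them need the value of the process at its jumps.

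\smallskip

This value is often unavailable. A maintenance log, for instance, usually contains only the dates and the types of the interventions \cite{DG}. Inference from such data has been developed under parametric assumptions on the dynamics. Cormier and H\^u \cite{CH} prove posterior consistency for parametrized PDMP's observed through the times and types of their jumps. Beutner, Bordes and Doyen \cite{BBD} obtain consistent estimators in virtual age models with a nonparametric failure rate and a parametric repair effect. In both works the effect of a jump is deterministic, so that the state can be computed from the data once the parameter is given. With random jumps one faces a hidden Markov model on a continuous state space, whose transition and emission laws are both unknown. Nonparametric identifiability of such models is known under injectivity conditions on several operators \cite{HS}, or for additive noise \cite{GLL}. To our knowledge, neither identifiability nor rates of convergence have been established for a hidden PDMP with unknown rate and unknown kernel.

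\smallskip

Our starting point lies in two ingredients of \cite{AMG}, namely the forced jumps and the reverse flow. Forced jumps appear there as a censoring mechanism to be avoided. Here they are the source of information: when a flight ends on the boundary, the reverse flow gives its starting point. This observation is not sufficient by itself, since these flights are selected with an unknown probability and no spontaneous jump is ever located. However, the durations of the two kinds of flights satisfy a linear equation in which $\Q$ does not appear (Lemma \ref{lem:key}). We deduce in Theorem \ref{th:id} that two consecutive records determine the whole process, without any regularity or injectivity condition.

\smallskip

We then determine the minimax rates from $n$ jumps. For a jump rate of H\"older smoothness $s$, they depend as follows on the law of the post-jump location along the flow (Theorems \ref{th:poly} and \ref{th:log}).
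\begin{center}
\begin{tabular}{ll}
\hline
Post-jump law & Minimax rate for $\lambda(x_0)$\\ \hline
Lipschitz density, bounded below & $n^{-s/(2s+2+d)}$\\
Smooth density, vanishing to order $m-1$ where the flow enters & $n^{-s/(2s+2m+d)}$\\
$\gamma$-H\"older density, bounded below, $0<\gamma<1$ & $(\log n)^{-2s/(1-\gamma)}$\\
Arbitrary, with some mass upstream of $x_0$ & $(\log n)^{-s}$\\ \hline
\end{tabular}
\end{center}
The transition density also has a polynomial minimax rate. For densities bounded below, polynomial rates for $\lambda$ are possible if and only if the modulus of continuity is $O(h\log^2(1/h))$ (Corollary \ref{cor:threshold}). Finally, Theorem \ref{th:tcp} treats growth-fragmentation processes such as TCP, for which no jump is forced. They remain identifiable, and the minimax rate lies strictly between the polynomial and the logarithmic scales.

\smallskip

Our linear equation is a Volterra equation of the first kind. For a known smooth convolution kernel and $d=1$, the exponent $s/(2s+2m+1)$ and the reduction to an equation of the second kind appear in \cite{APR}; noisy convolution kernels are considered in \cite{Va}. Uniqueness comes from Titchmarsh's theorem \cite{Ti}. The logarithmic rates require a sharp quantitative form of that theorem (Proposition \ref{prop:stab}). Its proof borrows the idea of working on a tangent disc from the study of Littlewood-type polynomials by Borwein, Erd\'elyi and K\'os \cite{BE,BEK}.

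\smallskip

Section \ref{sec:2} describes the model and the observations. Section \ref{sec:3} contains the results for processes with forced jumps, and Section \ref{sec:4} those for processes without boundary. The proofs are gathered in Appendices \ref{app:id} to \ref{app:tcp}.

\section{Problem formulation}\label{sec:2}

\paragraph{List of notations:} For $s>0$ and $p=\lceil s\rceil-1$, the H\"older norm $\|g\|_s$ is the maximum of the sup-norms of the derivatives of $g$ of order at most $p$ and of the $(s-p)$-H\"older constants of those of order $p$. Convolution is causal and acts on the first variable only: $(A*g)(\tau)=\int_{[0,\tau]}g(\tau-t)A(\ud t)$. In particular $1*g$ is the primitive of $g$ vanishing at $0$. The Laplace transform is $\Lap g(\zeta)=\int e^{-\zeta t}g(t)\,\ud t$, and $|B|$ is the Lebesgue measure of $B$. The positive constants $c$ and $C$ may change from line to line and depend only on the parameters of the classes and on the target points. Risk bounds hold for $n$ large enough.

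\subsection{Definition and notation}

We consider a PDMP whose flow lines cross the state space $E$ in finite time. Let $t^+(x)$ be the time needed to reach the boundary from $x$. We describe $x$ by
$$u=t^+(x)\qquad\text{and}\qquad y=\Phi(x,t^+(x)),$$
from which it is recovered by the reverse flow, $x=\Phi(y,-u)$. We call $y$ the \emph{label} of the flow line. In these coordinates,
$$E=\{(u,y):y\in\mathcal Y,\ 0<u<\ell(y)\},\qquad \ell(y)<\infty,\qquad\Phi((u,y),t)=(u-t,y).$$
We set
$$\psi(u,y)=\exp\Big(\int_0^u\lambda(v,y)\,\ud v\Big)\qquad\text{and}\qquad\phi=\partial_u\psi=\lambda\psi,$$
and we assume that $\psi$ is finite on $E$. This means that the boundary can be reached from any point.

\smallskip

The $i$th flight starts at $Z_i=(U_i,Y_i)$ and ends at the pre-jump location $W_i=(V_i,Y_i)$. Given the past and $Z_i=(u,y)$, the law of $V_i$ is
\begin{equation}\label{eq:law}
\frac{\delta_0(\ud v)+\phi(v,y)\one_{\{0<v<u\}}\,\ud v}{\psi(u,y)} .
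\end{equation}
Then $Z_{i+1}$ is drawn from $\Q(W_i,\cdot)$. The initial point $W_0$ is arbitrary, and we write $\mathbb F_i=\sigma(W_0,Z_1,\dots,Z_i,W_i)$. The statistician only observes the \emph{records}
$$O_i=(S_i,D_i,Y_i),\qquad S_i=U_i-V_i,\qquad D_i=\one_{\{V_i=0\}},\qquad1\leq i\leq n.$$

For a monotone flow in dimension one there is a single label, so the data reduce to the times and the types of the jumps. In higher dimension, the label gathers the covariates that stay constant between jumps. In the TCP-like example of \cite{AMG}, it is the quality of the network, and the hidden variable is the size of the congestion window. Our procedures do not use the flow. If it is known, their output can be read in the original coordinates. If it is not, these coordinates cannot be recovered, since reparametrizing the flow lines leaves the records unchanged.

\subsection{Assumptions}

Identifiability needs no regularity. For the rates of convergence we take $E=(0,1)\times\mathcal Y$ with $\mathcal Y=(0,1)^{d-1}$, which is a point of measure $1$ if $d=1$. We fix a target $x_0=(u_0,y_0)\in E$, as well as $s>0$ and $L\geq3$. The jump rate belongs to
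$$\Lambda_s=\{\lambda:\ \lambda\geq1/L,\ \|\lambda\|_s\leq L\}.$$
When $\Q(x,\cdot)$ has a density $q(x,\cdot)$, its \emph{profiles} are the functions $a(t)=q(x,(1-t,y))$, $0\leq t\leq1$, for all $x$ and $y$. The value $t=0$ corresponds to the side where the flow enters $E$.

\begin{hyps}
The transition kernel belongs to one of the following classes.
\begin{itemize}
\item $\mathfrak Q_m$, where $m$ is an integer with $1\leq m\leq s+1$ and $L\geq3\,m!$. The profiles satisfy $\|a\|_m\leq L$, $a^{(j)}(0)=0$ for $j<m-1$, and $a^{(m-1)}(0)\geq1/L$.
\item $\mathfrak Q_\omega$, where $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. The profiles satisfy $1/L\leq a\leq L$ and $|a(t)-a(t')|\leq L\,\omega(|t-t'|)$.
\item $\mathfrak Q_*$, for some fixed $u_1\in(u_0,1)$. No density is required. For all $x$ and all Borel sets $B\subset\mathcal Y$,
$$\Q(x,[u_1,1)\times B)\geq|B|/L\qquad\text{and}\qquad\Q(x,(0,1)\times B)\leq L|B|.$$
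\end{itemize}
\end{hyps}

\noindent
None of these classes imposes any regularity in $x$ or in $y$. The minimax risk over a class $\mathfrak Q$ is
$$\mathcal R_n(\mathfrak Q)=\inf_{\widehat\lambda}\ \sup_{\lambda\in\Lambda_s,\ \Q\in\mathfrak Q,\ W_0}\E\,|\widehat\lambda-\lambda(x_0)|,$$
where the infimum runs over the functions of $O_1,\dots,O_n$. Our estimators use the knowledge of $s$, $L$ and $m$; we do not address adaptation to these parameters.

\section{Estimation procedure}\label{sec:3}

\subsection{Identification from the forced jumps}

\begin{lem}\label{lem:key}
For all bounded measurable functions $w$ and $r$, the variables
$$(1-D_i)\,w(S_i,Y_i)\,r(W_i)\qquad\text{and}\qquad D_i\int_0^{S_i}w(S_i-v,Y_i)\,(\phi r)(v,Y_i)\,\ud v$$
have the same conditional expectation given $\mathbb F_{i-1}$ and $Z_i$.
\end{lem}
\begin{proof}
By \eqref{eq:law}, both equal $\psi(u,y)^{-1}\int_0^uw(u-v,y)(\phi r)(v,y)\,\ud v$ when $Z_i=(u,y)$.
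\end{proof}

With $r=1$ we get a linear equation for $\phi$ that involves only the records. Other choices of $r$ will be supplied by the next flight and give access to $\Q$. As the identity holds conditionally on the past, it produces martingales, and no mixing estimate will be needed.

\begin{theo}\label{th:id}
Consider two PDMP's as in Subsection 2.1, with the same set of labels and with stationary chains $(Z_i,W_i)_{i\geq1}$. If $(O_1,O_2)$ has the same law for both processes, then so has $(Z_i,W_i)_{i\geq1}$. The two jump rates agree almost everywhere on the visited part of almost every flow line, and the two kernels agree at almost every pre-jump location.
\end{theo}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

\begin{rem}
Neither the types nor the labels can be dropped from this statement. Take $d=1$, a constant $\lambda$ and independent $U_i$'s, so that $\prob(S_i>t)=e^{-\lambda t}\,\prob(U_i>t)$. The choice $\lambda=2$, $\prob(U_i>t)=1-t$ gives the same jump times as the choice $\lambda=1$, $\prob(U_i>t)=(1-t)e^{-t}$. If $d\geq2$ and the labels of the spontaneous jumps are withheld, the two models of Appendix \ref{ss:two} cannot be distinguished when $\int g(\cdot,y)\,\ud y=0$.
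\end{rem}

\subsection{Optimal estimation of the jump rate and of the transition kernel}

Let $h=1/J$ for an integer $J$, and let $B\subset\mathcal Y$ be a cube of side $h$ containing $y_0$. We cut the tube above $B$ into the cells $C_j=((j-1)h,jh]\times B$, $1\leq j\leq J$. Let $P_j$ be the column vector of the monomials of degree less than $s$ in the affine coordinates that map $C_j$ onto the unit cube, extended by $0$ outside $C_j$. Our test functions are
$$w_j(\tau,y)=(\tau/h-j+1)^m(j-\tau/h)^m\,P_j(\tau,y)\qquad\text{and}\qquad\varphi_j=(-\partial_\tau)^mw_j .$$
The empirical versions of the two sides of Lemma \ref{lem:key} are
\begin{align}
\widehat b_j&=\frac1{nh^d}\sum_{i=1}^n(1-D_i)\,\varphi_j(1-S_i,Y_i),\label{eq:b}\\
\widehat\Gamma_j(g)&=\frac1{nh^d}\sum_{i=1}^nD_i\int_0^{S_i}\varphi_j(1-S_i+v,Y_i)\,g(v,Y_i)\,\ud v.\label{eq:Gamma}
\end{align}
The square matrices $\widehat\Gamma_{jl}=\widehat\Gamma_j(P_l^\top)$ vanish for $l>j$. We solve the system
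\begin{equation}\label{eq:system}
\sum_{l\leq j}\widehat\Gamma_{jl}\,\widehat\theta_l=\widehat b_j,\qquad1\leq j\leq J,
\end{equation}
one cell after the other, following the reverse flow from the boundary. Its \emph{output} is the function $\sum_jP_j^\top\widehat\theta_j$, or $0$ if a diagonal block is singular.

\begin{itemize}
\item \emph{Jump rate.} Take $J=\lceil n^{1/(2s+2m+d)}\rceil$ and let $\widehat\phi$ be the output, truncated to $[1/L,Le^L]$. Set $\widehat\psi=1+1*\widehat\phi$ and $\widehat\lambda=\widehat\phi/\widehat\psi$.
\item \emph{Transition density at $(x_0,z_0)\in E^2$.} Take $J=\lceil n^{1/(2s+2m+2d)}\rceil$. Let $\mathbb K$ be a bounded, compactly supported kernel on $\R^d$ that reproduces the polynomials of degree less than $s$. Multiply the $i$th term of \eqref{eq:b} by
$$M_{i+1}=D_{i+1}\,h^{-d}\,\mathbb K\big(((S_{i+1},Y_{i+1})-z_0)/h\big),$$
and let $\widehat g$ be the output, truncated to $[0,L^2e^L]$. Set $\widehat q=\widehat g(x_0)\widehat\psi(z_0)/\widehat\phi(x_0)$, where $\widehat\psi$ is computed as above in a tube containing $z_0$. The use of one extra record has no effect on the rates.
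\end{itemize}

\begin{theo}\label{th:poly}
We have
$$\mathcal R_n(\mathfrak Q_m)\asymp n^{-s/(2s+2m+d)},$$
and $\widehat\lambda(x_0)$ attains this rate. If $s\geq m$, the minimax risk for $q(x_0,z_0)$, over $\lambda\in\Lambda_s$ and $\Q\in\mathfrak Q_m$ with $\|q\|_s\leq L$, is of exact order
$$n^{-s/(2s+2m+2d)},$$
and $\widehat q$ attains it.
\end{theo}
\begin{proof}See Appendix \ref{app:poly} for the upper bounds and Appendix \ref{app:low} for the lower bounds.\end{proof}

For $m=1$, these are the usual rates for functions of $d+2$ and $2d+2$ variables. Hiding the state thus costs two dimensions for each characteristic.

\subsection{How regular must the transition kernel be?}

The preceding estimator relies on differentiating the equation of Lemma \ref{lem:key}, which requires Lipschitz profiles. For rougher kernels we use a minimum distance method. Let $B\ni y_0$ now be a cube of side $n^{-1/(2d)}$. For a function $\chi$ on $[0,1]$, set
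$$\mathcal E_n(\chi)(t)=\frac1{n|B|}\sum_{i=1}^n\one_{\{Y_i\in B,\ S_i>t\}}\big(1-D_i\,\chi(S_i-t)\big).$$
As $\lambda$ ranges over $\Lambda_s$, the functions $\psi(\cdot,y_0)$ form a compact subset of $C^1[0,1]$. Let $\widetilde\psi$ be a measurable minimizer of $\|\mathcal E_n(\cdot)\|_{L^2(0,1)}$ over this set, and let $\widetilde\lambda=\widetilde\psi'(u_0)/\widetilde\psi(u_0)$. This estimator does not depend on the class of kernels.

\begin{theo}\label{th:log}
We have $\mathcal R_n(\mathfrak Q_*)\asymp(\log n)^{-s}$. In addition, for all $k\geq1$,
\begin{align*}
\mathcal R_n(\mathfrak Q_\omega)&\leq Ck^{-s}&&\text{if }\ k\,\omega(1/k)\leq c\log^2n\ \text{ and }\ k\leq n^c,\\
\mathcal R_n(\mathfrak Q_\omega)&\geq ck^{-s}&&\text{if }\ k\,\omega(1/k)\geq C\log^2n .
\end{align*}
The upper bounds are attained by $\widetilde\lambda$.
\end{theo}
\begin{proof}See Appendices \ref{app:log} and \ref{app:low}.\end{proof}

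\begin{cor}\label{cor:threshold}
If $\omega(h)=h^\gamma$ with $0<\gamma<1$, then
$$\mathcal R_n(\mathfrak Q_\omega)\asymp(\log n)^{-2s/(1-\gamma)}.$$
In general, $\mathcal R_n(\mathfrak Q_\omega)$ is bounded by a negative power of $n$ if and only if $\omega(h)=O(h\log^2(1/h))$ as $h\to0$.
\end{cor}
\begin{proof}
For the first claim, take $k\asymp(\log n)^{2/(1-\gamma)}$. If $k\,\omega(1/k)=O(\log^2k)$, the upper bound applies with $k$ a small power of $n$. Otherwise $k\,\omega(1/k)/\log^2k\to\infty$ along some sequence $k\to\infty$. For each such $k$, take the largest $n$ to which the lower bound applies. Then $\log k=o(\log n)$, so the risk is at least $n^{-o(1)}$ along a subsequence.
\end{proof}

\begin{rem}
The lower bound for $\mathfrak Q_*$ uses uniformly bounded and Lipschitz densities. The regularity imposed on $\Q$ in \cite{AMG} is therefore not enough for a polynomial rate when the state is hidden. A condition at the entrance of the flow is also needed.
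\end{rem}

\section{Processes without forced jumps}\label{sec:4}

We now take $E=[0,\infty)$ and $\Phi(x,t)=x+t$. As in \cite[Assumption (S)]{KS}, the jumps are contracting:
\begin{equation}\label{eq:contract}
\Q(x,[0,\kappa x])=1\qquad\text{for all }x,
\end{equation}
with a fixed $\kappa\in(0,1)$. The kernel is otherwise arbitrary, and the first flight starts at some $Z_1\leq1$. This covers the TCP process, as well as virtual age models with unobserved random repairs. There are no types and no labels: only the inter-jumping times $S_i$ are observed.

\begin{theo}\label{th:tcp}
Assume \eqref{eq:contract}.
\begin{itemize}
\item Suppose that $\lambda$ is continuous, positive on $(0,\infty)$ and not integrable. Then the law of $(S_i)_{i\geq1}$ determines $\lambda$. If moreover $\lambda(x)\to\infty$ as $x\to\infty$, it determines $\Q(x,\cdot)$ for almost every $x$.
\item The minimax risk for $\lambda(x_0)$, $x_0>0$, from $S_1,\dots,S_n$, over $\lambda\in\Lambda_s$ and all kernels satisfying \eqref{eq:contract}, is of exact order
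$$\Big(\sqrt{\log n}\ \exp\big(-\sqrt{2\log(1/\kappa)\log n}\,\big)\Big)^{\min(s,1)} .$$
\end{itemize}
\end{theo}
\begin{proof}See Appendix \ref{app:tcp}.\end{proof}

Some condition on $\lambda$ is needed to identify $\Q$, since a constant rate gives a Poisson process whatever the kernel. The proof uses the flights that follow a burst of closely spaced jumps, because they must start near $0$. Special patterns of jumps are also used in \cite{CH} to locate the state. The rarity of the bursts sets the rate, which is not polynomial however smooth $\lambda$ is.

\appendix

\section{Proof of Theorem \ref{th:id}}\label{app:id}

We say that a quantity is \emph{known} if it is the same for the two processes. We use Titchmarsh's theorem \cite{Ti} in the following form. If $f$ and $g$ are locally integrable on $[0,\ell)$, if $f*g=0$ a.e.\ on $(0,\ell)$, and if $f$ does not vanish a.e.\ on any interval $(0,\varepsilon)$, then $g=0$ a.e.\ on $(0,\ell)$.

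\smallskip

Let $\nu_y$ be the law of $U_1$ given $Y_1=y$. The statements below hold for almost every $y$ under the law of $Y_1$. By \eqref{eq:law}, the measure
$$a_y(\ud u)=\prob(S_1\in\ud u,\ D_1=1\mid Y_1=y)=\nu_y(\ud u)/\psi(u,y)$$
is known. So is the right endpoint $e_y<\infty$ of its support, and $(0,e_y)$ is the visited part of the flow line. Let $A_y$ be the image of $a_y$ under $u\mapsto e_y-u$. For a bounded function $r$, \eqref{eq:law} gives
\begin{equation}\label{eq:conv}
\E\big[(1-D_1)\,r(W_1)\,\one_{\{e_y-S_1\in\ud\tau\}}\mid Y_1=y\big]=\big(A_y*(\phi r)(\cdot,y)\big)(\tau)\,\ud\tau,\qquad0<\tau<e_y .
\end{equation}
The function $1*A_y$ is positive on $(0,e_y)$. By Titchmarsh's theorem, $(\phi r)(\cdot,y)$ is therefore known a.e.\ on $(0,e_y)$ as soon as the left-hand side of \eqref{eq:conv} is known.

\smallskip

Take first $r=1$. Then $\phi$, $\psi=1+1*\phi$ and $\lambda$ are known on $(0,e_y)$, and $\psi$ is known at $e_y$ by monotone convergence. Hence $\nu_y=\psi a_y$ and the law of $(Z_1,W_1)$ are known.

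\smallskip

Next, let $f\geq0$ be bounded and measurable, and set $M=D_2\,(f\psi)(S_2,Y_2)$. By stationarity, $M$ is almost surely the same function of $O_2$ for both processes. By \eqref{eq:law}, $\E[M\mid\mathbb F_1,Z_2]=f(Z_2)$, so that $\E[M\mid\mathbb F_1]=\Q f(W_1)$. Conditioning on $D_1=1$ and $Y_1=y$ shows that $\Q f(0,y)$ is known. Moreover, for $r=\Q f$ we may replace $r(W_1)$ by $M$ in \eqref{eq:conv}, so $\phi\,\Q f$ is known on $(0,e_y)$. As $\phi(W_1)>0$ almost surely on $\{D_1=0\}$, the function $\Q f$ is known at almost every pre-jump location. A countable determining family of functions $f$ concludes the proof.

\section{Upper bounds in Theorem \ref{th:poly}}\label{app:poly}

\subsection{Sketch of the proof}

We treat the two estimators together. For the jump rate, let $r=1$. For the transition density, let
$$r(x)=\int h^{-d}\,\mathbb K\Big(\frac{z-z_0}h\Big)\frac{q(x,z)}{\psi(z)}\,\ud z=\frac{q(x,z_0)}{\psi(z_0)}+O(h^s),$$
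so that $\E[M_{i+1}\mid\mathbb F_i]=r(W_i)$ and $\E[M_{i+1}^2\mid\mathbb F_i]\leq Ch^{-d}$. In both cases $g=\phi r$ satisfies $\|g\|_s\leq C$. Taylor's formula gives $g=\sum_lP_l^\top\theta_l+e$ on the tube, with $|e|\leq Ch^s$. By \eqref{eq:system},
\begin{equation}\label{eq:err}
\sum_{l\leq j}\widehat\Gamma_{jl}(\widehat\theta_l-\theta_l)=\xi_j,\qquad\text{where}\quad\xi_j=\widehat b_j-\widehat\Gamma_j(g)+\widehat\Gamma_j(e).
\end{equation}
We show that this system is well conditioned and that $\xi_j$ is of order $h^s$.

\subsection{The matrix}

Let $\Gamma_j$ and $\Gamma_{jl}$ be obtained by replacing the $i$th term of \eqref{eq:Gamma} by its conditional expectation given $\mathbb F_{i-1}$. Set
$$A(t,y)=\frac1n\sum_{i=1}^n\frac{q(W_{i-1},(1-t,y))}{\psi(1-t,y)} .$$
This function is random but obeys deterministic bounds. Since $m\leq s+1$, its derivatives in $t$ satisfy $|A^{(m)}|\leq C$, $A^{(j)}(0,y)=0$ for $j<m-1$, and $c\leq A^{(m-1)}(0,y)\leq C$. The function $w_j$ vanishes to order $m$ at both ends of its cell. Integrating by parts $m$ times, we get for any bounded $f$,
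\begin{equation}\label{eq:parts}
\Gamma_j(f)=h^{-d}\int_{C_j}\varphi_j\,(A*f)=h^{-d}\int_{C_j}w_j\,\big(A^{(m-1)}(0,y)\,f+A^{(m)}*f\big).
\end{equation}
Hence $|\Gamma_j(f)|\leq C\|f\|_\infty$ and $|\Gamma_{jl}|\leq Ch$ for $l<j$. Moreover, $\Gamma_{jj}$ is within $Ch$ of a symmetric matrix whose eigenvalues are at least $c$.

\smallskip

The $i$th term of $nh^d\,\widehat\Gamma_{jl}$ is bounded by $Ch^{1-m}$. It vanishes unless $Y_i\in B$ and $|1-U_i-(j-l)h|\leq h$, an event of conditional probability at most $Ch^d$. Freedman's inequality \cite{Fr} states that a sum of martingale differences bounded by $b$, with total conditional variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2bt))$. It gives
$$\prob\Big(\max_{j,l}|\widehat\Gamma_{jl}-\Gamma_{jl}|>h\Big)\leq Ch^{-2}\exp(-cnh^{d+2m})=O(1/n).$$
Let $\Omega$ be the complementary event. On $\Omega$ we have $|\widehat\Gamma_{jj}^{-1}|\leq C$ and $|\widehat\Gamma_{jl}|\leq Ch$ for $l<j$. The discrete Gronwall lemma applied to \eqref{eq:err} yields
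\begin{equation}\label{eq:gronwall}
|\widehat\theta_j-\theta_j|\leq C|\xi_j|+Ch\sum_{l<j}|\xi_l|\qquad\text{on }\Omega.
\end{equation}

\subsection{Martingale terms and conclusion}

Suppose first that the $i$th term of $\widehat b_j$ carries the factor $r(W_i)$. By Lemma \ref{lem:key}, $nh^d(\widehat b_j-\widehat\Gamma_j(g))$ is then a sum of martingale differences. The part of a difference that comes from \eqref{eq:b} is $O(h^{-m})$ and is nonzero with probability $O(h^d)$. The part that comes from \eqref{eq:Gamma} is $O(h^{1-m})$ and is nonzero with probability $O(h^{d-1})$. Thus
$$\E|\widehat b_j-\widehat\Gamma_j(g)|^2\leq C/(nh^{2m+d}).$$
The same bound holds for $\E|\widehat\Gamma_j(e)-\Gamma_j(e)|^2$, and $|\Gamma_j(e)|\leq Ch^s$ by \eqref{eq:parts}. For the transition density, replacing $r(W_i)$ by $M_{i+1}$ adds another martingale, whose second moment is at most $C/(nh^{2m+2d})$. In both cases, our choice of $h$ gives $\E|\xi_j|^2\leq Ch^{2s}$.

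\smallskip

By \eqref{eq:gronwall}, the mean absolute error of the output on $\Omega$ is $O(h^s)$, uniformly in the tube. After truncation, the complement of $\Omega$ contributes $O(1/n)$. The bound passes to $\widehat\psi$ by integration. It passes to $\widehat\lambda$ and $\widehat q$ because all the factors are bounded and all the denominators are bounded below.

\section{Upper bounds in Theorem \ref{th:log}}\label{app:log}

\subsection{Reduction to a stability estimate}

\begin{prop}\label{prop:stab}
Fix $K\geq1$. Let $A$ be a positive measure on $[0,1]$ of mass at most $K$, and let $g$ be a real function on $[0,1]$ such that
$$\|g\|_s\leq1\qquad\text{and}\qquad\|1*A*g\|_{L^2(0,1)}\leq e^{-T}.$$
The following statements hold for $T\geq C$, with constants that do not depend on $A$ or $g$.
\begin{enumerate}
\item[(i)] If $A([0,1-u_1])\geq1/K$, then $|g(u_0)|\leq CT^{-s}$.
\item[(ii)] If $A$ has a density with values in $[1/K,K]$ and modulus of continuity $K\omega$, then $|g(u_0)|\leq Ck^{-s}$ for all $k\in[1,e^{cT}]$ such that $k\,\omega(1/k)\leq cT^2$.
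\end{enumerate}
\end{prop}

Let us first deduce the upper bounds. Set $\psi_*=\psi(\cdot,y_0)$. Given $Z_i=(u,y)$ with $y\in B$, the $i$th summand of $\mathcal E_n(\psi_*)(t)$ has mean
$$\one_{\{u>t\}}\,\frac{\psi(u-t,y)-\psi(u-t,y_0)}{\psi(u,y)}=O\big(n^{-\min(s,1)/(2d)}\big).$$
The summands are bounded, $\prob(Y_i\in B\mid\mathbb F_{i-1})\leq L|B|$, and $n|B|\geq\sqrt n$. By orthogonality of martingale differences, $\E\|\mathcal E_n(\psi_*)\|_{L^2}^2\leq Cn^{-3c_0}$ for some $c_0\in(0,1/6]$.

\smallskip

Let $\widehat A=(n|B|)^{-1}\sum_i\one_{\{Y_i\in B\}}D_i\,\delta_{1-S_i}$, and let $A$ be obtained by replacing its $i$th term by its conditional expectation given $\mathbb F_{i-1}$. The same argument gives $\E\|1*(\widehat A-A)\|_{L^2}^2\leq Cn^{-1/2}$. The measure $A$ is an average of reflected post-jump laws weighted by $1/\psi$. It therefore satisfies the hypothesis of (i) on $\mathfrak Q_*$, and that of (ii) on $\mathfrak Q_\omega$, with a deterministic $K$.

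\smallskip

Set $g=\widetilde\psi'-\psi_*'$, so that $\widetilde\psi-\psi_*=1*g$ and
$$(1*\widehat A*g)(\tau)=\mathcal E_n(\psi_*)(1-\tau)-\mathcal E_n(\widetilde\psi)(1-\tau).$$
Since $\widetilde\psi$ is a minimizer,
$$\|1*A*g\|_{L^2}\leq2\|\mathcal E_n(\psi_*)\|_{L^2}+C\|1*(\widehat A-A)\|_{L^2}.$$
This is at most $n^{-c_0}$ with probability $1-O(n^{-c_0})$. On this event we apply the proposition, with $T=c_0\log n$, to $g/C$ and to $(1*g)/C$. This bounds the errors on $\widetilde\psi'(u_0)$ and $\widetilde\psi(u_0)$, hence on $\widetilde\lambda$. The exceptional event contributes $O(n^{-c_0})$, which is absorbed in both announced bounds.

\subsection{Two lemmas}

From now on $g$ is extended by $0$ outside $[0,1]$. Thus $\Lap g$ is entire, and $|\Lap g(\zeta)|\leq1$ for $\re\zeta\geq0$.

\begin{lem}\label{lem:rec}
For $\eta\in(0,1)$ there is $C_\eta\geq1$ with the following property. Let $\|g\|_s\leq1$, $\sigma\geq1$ and $C_\eta\sigma\leq k\leq e^{\sigma/C_\eta}$. If $|\Lap g(\sigma+i\xi)|\leq e^{-(u_0+\eta)\sigma}$ for all $|\xi|\leq k$, then $|g(u_0)|\leq Ck^{-s}$, where $C$ may depend on $\eta$.
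\end{lem}
\begin{proof}
Let $\Theta_0$ be a Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in $[-1/2,1/2]$. Set
$$\Theta(t)=k\,\Theta_0(kt)\,e^{-\sigma t^2/\eta}\qquad\text{and}\qquad I=\int_\R\Theta(t)\,g(u_0-t)\,\ud t.$$
For all real $t$ we have $g(u_0-t)=P(t)+O(|t|^s)$, where $P$ is a Taylor polynomial of degree less than $s$. The remainder contributes $O(k^{-s})$ to $I$. In $\int\Theta P$, replace the Gaussian factor by the first $\lceil s\rceil$ terms of its series. The error is $O((\sigma/k^2)^{\lceil s\rceil})=O(k^{-s})$. What remains equals $P(0)$, because the moments of $\Theta_0$ of positive order vanish. Hence $|I-g(u_0)|\leq Ck^{-s}$.

On the other hand, Fourier inversion gives $I=(2\pi)^{-1}\int e^{\zeta u_0}\Lap\Theta(\zeta)\Lap g(\zeta)\,\ud\xi$, with $\zeta=\sigma+i\xi$. Writing $\Theta_0$ as a Fourier integral and computing the Gaussian integral, we get
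$$|\Lap\Theta(\sigma+i\xi)|\leq Ck\exp\Big(\frac{\eta\sigma}4-\frac{\eta\,(|\xi|-k/2)_+^2}{4\sigma}\Big).$$
The range $|\xi|\leq k$ contributes at most $Ck^2e^{-3\eta\sigma/4}$ to $I$. The range $|\xi|>k$ contributes at most $Ck^2\exp(2\sigma-\eta k^2/(16\sigma))$. Both are $O(k^{-s})$ if $C_\eta$ is large enough.
\end{proof}

\begin{lem}\label{lem:disc}
Let $F$ and $G$ be holomorphic on the unit disc, with $|G|\leq1$ and $G(0)\neq0$. For $|z|<1$,
$$|F(z)|\leq|G(0)|^{-40/(1-|z|)}\max_{|w-z|\leq(1-|z|)/2}|F(w)G(w)|.$$
\end{lem}
\begin{proof}
The automorphism $\iota(w)=(z-w)/(1-\bar zw)$ exchanges $0$ and $z$. It maps the circle $|w|=1/5$ into the disc over which the maximum is taken. As $\log|F\circ\iota|$ is subharmonic, it suffices to prove that the mean of $-\log|G\circ\iota|$ over this circle is at most $40/(1-|z|)$ times its value at $z$.

Write $G\circ\iota$ as a Blaschke product times a zero-free function bounded by $1$. For the zero-free factor, the claim follows from the mean value property and Harnack's inequality. For a Blaschke factor $b$ with zero $w_0$, Jensen's formula shows that the mean is $-\log\max(1/5,|w_0|)\leq5(1-|w_0|)$, whereas
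$$-\log|b(z)|\geq\frac{1-|b(z)|^2}2=\frac{(1-|w_0|^2)(1-|z|^2)}{2\,|1-\bar w_0z|^2}\geq\frac{(1-|w_0|)(1-|z|)}8 .\qedhere$$
\end{proof}

\subsection{Proof of Proposition \ref{prop:stab}}

We extend $A$ beyond $1$, by $0$ in case (i) and by the constant density $A(1)$ in case (ii). In both cases $|1*A*g|(\tau)\leq K\tau$. Splitting the Laplace transform of this function at $\tau=1$, we obtain
\begin{equation}\label{eq:product}
|\Lap A(\zeta)\,\Lap g(\zeta)|\leq C|\zeta|\,e^{-\re\zeta}\qquad\text{for }1\leq\re\zeta\leq T.
\end{equation}

\paragraph{Case (i).} For real $x\geq0$, positivity gives $\Lap A(x)\geq e^{-(1-u_1)x}/K$. By \eqref{eq:product}, the function $e^{u_1\zeta}\Lap g(\zeta)$ is bounded by $CT$ on $[0,T]$. It is bounded by $1$ on the imaginary axis and by $e^T$ on the right half-circle $|\zeta|=T$. In each of the two quarter-discs, the harmonic measure of the arc at $\zeta$ is
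$$\frac2\pi\Big|\arg\frac{T^2+\zeta^2}{T^2-\zeta^2}\Big|\leq\frac{2|\zeta|^2}{T^2}.$$
By the maximum principle, $|\Lap g(\zeta)|\leq CT\exp(-u_1\re\zeta+2|\zeta|^2/T)$ in the right half-disc. Take $\eta=(u_1-u_0)/3$, $\sigma=\theta T$ and $k=C_\eta\sigma$, where $2(1+C_\eta^2)\theta=\eta$. For large $T$, Lemma \ref{lem:rec} applies and gives the result.

\paragraph{Case (ii).} Let $\eta=(1-u_0)/3$, $\sigma=T/2$ and $R=\theta\sigma^2$, where $\theta$ is fixed below. If $c$ is small enough, the hypothesis on $k$ gives
\begin{equation}\label{eq:M}
k\,\omega(1/k)\leq R/(8K^2).
\end{equation}
For large $T$, the value $k=R$ also satisfies \eqref{eq:M} and is below $e^{cT}$. We may thus assume that $k\geq R$.

Fix $|\xi|\leq k$, and consider the disc of radius $R$ centred at $R+i\xi$, which is tangent to the imaginary axis. In this disc, $|\zeta|\leq3k$ and $|\zeta-i\xi|^2<2R\,\re\zeta$. The average $A_k(t)=k\int_t^{t+1/k}A$ satisfies $|A-A_k|\leq K\omega(1/k)$ and $|A_k'|\leq Kk\,\omega(1/k)$. Therefore, in the disc,
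$$|\zeta\Lap A(\zeta)-A_k(0)|=|\Lap A_k'(\zeta)+\zeta\Lap(A-A_k)(\zeta)|\leq\frac{4Kk\,\omega(1/k)}{\re\zeta}\leq\frac R{2K\re\zeta}.$$
It follows that
$$G(\zeta)=R^{-2}(\zeta-i\xi)^2\,\zeta\,\Lap A(\zeta)$$
is bounded by $4K+1$ in the disc and has modulus at least $1/(2K)$ at its centre.

After rescaling the disc, we apply Lemma \ref{lem:disc} to $G/(4K+1)$ and $F(\zeta)=e^\zeta\Lap g(\zeta)$ at the point $\sigma+i\xi$, for which $1-|z|=\sigma/R$. Within distance $\sigma/2$ of this point, \eqref{eq:product} gives $|FG|\leq Ck^2$. Hence
$$|\Lap g(\sigma+i\xi)|\leq Ck^2\exp(-\sigma+C_1R/\sigma)=Ck^2e^{-(1-C_1\theta)\sigma},$$
where $C_1$ depends only on $K$. Choose $\theta=\eta/C_1$. For $k\leq e^{cT}$ with $c$ small, we have $Ck^2\leq e^{\eta\sigma}$, and Lemma \ref{lem:rec} concludes.

\section{Lower bounds in Theorems \ref{th:poly} and \ref{th:log}}\label{app:low}

We use Le Cam's method \cite[Theorem 2.2]{Ts}. If the $\chi^2$ or Kullback divergence between the laws of the sample under two models stays bounded, the minimax risk is at least a constant times the difference between the two values to be estimated.

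\subsection{A pair of models}\label{ss:two}

Let $a$ be a probability density on $[0,1]$, and let $g$ be a function on $E$ with $\|g\|_s$ below a small constant. Set $\mathcal Ig(u,y)=\int_0^ue^vg(v,y)\,\ud v$. In both models, the transition density does not depend on the pre-jump location:
\begin{align*}
\psi_0&=e^u,&q_0(u,y)&=a(1-u),\\
\psi_1&=e^u+\mathcal Ig,&q_1&\propto q_0\,\psi_1/\psi_0 .
\end{align*}
The jump rates are $\lambda_0=1$ and $\lambda_1=1+(e^ug-\mathcal Ig)/\psi_1$, and both belong to $\Lambda_s$. The records are independent. By \eqref{eq:law}, their densities in the variables $(\tau=1-S,D,y)$ are
$$f_0=e^{\tau-1}\big(Da+(1-D)\,a*1\big)\qquad\text{and}\qquad f_1\propto f_0\,(1+\varrho),\quad\text{where}\quad\varrho=(1-D)\,\frac{a*g}{a*1},$$
with $0/0=0$. As $|\varrho|\leq\|g\|_\infty\leq1/2$, we get
\begin{equation}\label{eq:chi}
\chi^2(f_1,f_0)\leq4\,\E_0\varrho^2\leq4\int_E\frac{(a*g)^2}{a*1}\leq2\int_E|a*g| .
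\end{equation}
The minimax risk is therefore at least $c\,|g(x_0)|$ under three conditions: both kernels lie in the class, one of the two integrals in \eqref{eq:chi} is $O(1/n)$, and $\mathcal Ig(x_0)=o(|g(x_0)|)$.

\subsection{Polynomial rates}

Take $a(t)=mt^{m-1}$. Let $\Xi=\partial_u^m\Xi_0$, where $\Xi_0$ is smooth and compactly supported in $\R^d$, with $\Xi(0)\neq0$ and $|\Xi|\leq1$. Set $\alpha=\Xi((\cdot-x_0)/h)$ and $\varepsilon=ch^s$. For small $h$ we have $a*\alpha=m!\,h^m\,\Xi_0((\cdot-x_0)/h)$, so that
\begin{equation}\label{eq:bump}
\int_E\frac{(a*\alpha)^2}{a*1}\leq Ch^{2m+d}.
\end{equation}

\paragraph{Jump rate.} Take $g=\varepsilon\alpha$ and $h=n^{-1/(2s+2m+d)}$. Then $\mathcal Ig=O(\varepsilon h)$. Since $m\leq s+1$, we have $\|\psi_1/\psi_0-1\|_m\leq C\|g\|_s$ on each flow line, so both kernels lie in $\mathfrak Q_m$ when $c$ is small. By \eqref{eq:chi} and \eqref{eq:bump}, the risk is at least $ch^s$.

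\paragraph{Transition density.} Take $h=n^{-1/(2s+2m+2d)}$. We keep model $0$ and compare it with the model defined by $\lambda=1$ and
$$q_1(x,z)=q_0(z)\big(1+\varepsilon\,\alpha(x)\beta(z)\big),\qquad\beta=\Xi((\cdot-z_0)/h)/q_0 .$$
This is a transition density because $\int\Xi=0$. It lies in the class because $s\geq m$, and it differs from $q_0$ at $(x_0,z_0)$ by a multiple of $h^s$. For large $n$ we have $\varepsilon\|\beta\|_\infty\leq1/4$.

The records are now dependent, and we control the filter. Take $W_0$ on the boundary, and set $\pi_i=\E_1[\alpha(W_i)\mid O_1,\dots,O_i]$, so that $\pi_0=0$ and $|\pi_i|\leq1$. Let $\bar\alpha_i$, $\bar\beta_i$ and $\bar\gamma_i$ be the conditional expectations of $\alpha(W_i)$, $\beta(Z_i)$ and $\alpha(W_i)\beta(Z_i)$ given $O_i$, computed in model $0$.

In model $1$, given the previous records, $Z_i$ has density $q_0(1+\varepsilon\pi_{i-1}\beta)$. Hence $O_i$ has conditional density $f_0(1+\varepsilon\pi_{i-1}\bar\beta_i)$, and Bayes' formula gives
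$$|\pi_i|=\Big|\frac{\bar\alpha_i+\varepsilon\pi_{i-1}\bar\gamma_i}{1+\varepsilon\pi_{i-1}\bar\beta_i}\Big|\leq2|\bar\alpha_i|+\frac{|\pi_{i-1}|}2 .$$
Now $\bar\alpha_i$ is the function $(1-D)(a*\alpha)/(a*1)$ evaluated at $O_i$. By \eqref{eq:bump}, $\E_1\bar\alpha_i^2\leq2\,\E_0\bar\alpha_i^2\leq Ch^{2m+d}$. Minkowski's inequality then gives $\E_1\pi_i^2\leq Ch^{2m+d}$ for all $i$. Also $\E_0\bar\beta_i^2\leq\E_0\beta(Z_i)^2\leq Ch^d$. By the chain rule, the Kullback divergence between the laws of the sample is at most
$$\sum_{i=1}^n\varepsilon^2\,\E_1\pi_{i-1}^2\ \E_0\bar\beta_i^2\leq Cnh^{2s+2m+2d}=C .$$

\subsection{Logarithmic rates}

We return to the models of Subsection \ref{ss:two}. Let $N=\lceil\log n\rceil$, $\Delta=2N/u_0$, $k\geq2\Delta$ and $\varepsilon=ck^{-s}$. Take, independently of the label,
$$g(v)=\varepsilon\cos(k(v-u_0))\,e^{-N(v-u_0)^2/u_0^2}=\varepsilon\,\re\,\E\,e^{i(k+X)(v-u_0)},$$
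where $X$ is a centred Gaussian variable with variance $2N/u_0^2$. Note that $\prob(|X|>\Delta)\leq2e^{-N}$. The second expression shows that $\|g\|_s\leq C\varepsilon k^s$ is small and that $|\mathcal Ig|\leq C\varepsilon(k^{-1}+e^{-N})=o(g(u_0))$. The first one shows that $|g|\leq\varepsilon e^{-N}$ on the negative half-line. Hence, for any integrable extension of $a$ to $[0,\infty)$,
$$|a*g|\leq\varepsilon\Big(\max_{|\xi|\leq\Delta}|\Lap a(i(k+\xi))|+3e^{-N}\int_0^\infty|a|\Big)\qquad\text{on }[0,1].$$
Moreover, $\psi_1/\psi_0\to1$ in $C^1$. By \eqref{eq:chi}, the risk is at least $ck^{-s}$ if we find a profile $a$ that satisfies the constraints of the class with some margin, has $\int_0^\infty|a|\leq C$, and is such that
\begin{equation}\label{eq:notch}
|\Lap a(i(k+\xi))|\leq Ce^{-N}\qquad\text{for }|\xi|\leq\Delta.
\end{equation}

\paragraph{The class $\mathfrak Q_*$.} Let $\delta=(1-u_1)/2$. Let $a$ be the convolution of a fixed smooth density supported in $[0,\delta]$ with $N$ uniform densities on $[0,\delta/N]$. It is supported in $[0,1-u_1]$, and $|\Lap a(i\xi)|\leq(2N/(\delta|\xi|))^N$. Thus \eqref{eq:notch} holds with $k=CN$.

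\paragraph{The class $\mathfrak Q_\omega$.} Suppose that $k\,\omega(1/k)\geq C_2N^2$ with $C_2$ large. In particular $k\geq C_2N^2$. Set $\mu=e\Delta$ and $H(z)=(z/(z+\mu))^N$, and define a real function $a$ by
$$\Lap a(\zeta)=\frac{H(\zeta-ik)\,H(\zeta+ik)}{\zeta+1}.$$
We have $|H|\leq1$ on the imaginary axis and $|H(i\xi)|\leq e^{-N}$ for $|\xi|\leq\Delta$, so \eqref{eq:notch} holds.

The function $a(t)$ is the sum of the residues of $e^{\zeta t}\Lap a(\zeta)$. The pole $-1$ contributes
$$\Big(\frac{1+k^2}{(\mu-1)^2+k^2}\Big)^Ne^{-t}=(1+o(1))\,e^{-t}.$$
Let $\rho(t)$ be the contribution of the two conjugate poles $-\mu\pm ik$. We compute it by integrating over $\zeta=ik+z$, where $z$ runs over the circle
$$|z|=(1+1/N)\,|z+\mu|.$$
This circle surrounds $-\mu$. On it, $\re z<-\mu/2$ and $|z|\leq(N+1)\mu\leq k/2$, so its length is $O(N^2)$. On it we also have
$$|H(z)|\leq e,\qquad|H(z+2ik)|\leq(1+\mu/k)^N\leq e,\qquad|\zeta+1|\geq k/2,\qquad|\zeta|\leq2k.$$
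Consequently $|\rho(t)|\leq CN^2k^{-1}e^{-t}$ and $|\rho'(t)|\leq CN^2$, with $C$ independent of $C_2$. Since $\omega$ is concave and nondecreasing,
$$|\rho(t)-\rho(t')|\leq CN^2\min\big(k^{-1},|t-t'|\big)\leq\frac{CN^2}{k\,\omega(1/k)}\,\omega(|t-t'|)\leq\frac C{C_2}\,\omega(|t-t'|).$$
We finally normalize $a$ on $[0,1]$. It is then as close as we wish to $e^{-t}/(1-e^{-1})$, both uniformly and in the seminorm defined by $\omega$. This last function takes values in $[1/2,2]$ and is $2$-Lipschitz. As $L\geq3$ and $\omega(h)\geq h$ on $[0,1]$, both kernels belong to $\mathfrak Q_\omega$.

\section{Proof of Theorem \ref{th:tcp}}\label{app:tcp}

Set $\bar Z_1=1$ and $\bar Z_{i+1}=\kappa(\bar Z_i+S_i)$. This sequence is observed, and $Z_i\leq\bar Z_i$ by \eqref{eq:contract}. We say that a \emph{burst} of length $N$ starts at $i$ if $S_{i+j-1}\leq\kappa^j$ for $1\leq j\leq N$. In this case,
\begin{equation}\label{eq:burst}
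\bar Z_{i+N}\leq\kappa^N(\bar Z_i+N).
\end{equation}
We write $G(x)=\exp(-\int_0^x\lambda)$ and $N_0=\sqrt{2\log n/\log(1/\kappa)}$, so that $n\kappa^{N_0^2/2}=1$. The announced rate is of order $(N_0\kappa^{N_0})^{\min(s,1)}$.

\subsection{Identification}

A burst of length $N$ starting at $1$ has positive probability, and on this event $Z_{N+1}\leq\kappa^N(1+N)\to0$. As $z\to0$, the law of the pre-jump location of a flight started at $z$ converges in total variation to the density $\lambda G$. Hence the conditional law of $(S_{N+1},S_{N+2})$ converges weakly to the law of $(S_1,S_2)$ for the process started at $0$. This limit determines $G$, hence $\lambda$. For almost every $x$, it also determines the function $t\mapsto\int G(z+t)\,G(z)^{-1}\Q(x,\ud z)$.

\smallskip

Suppose that two kernels give the same function, and let $\mu(\ud z)$ be their difference at $x$ divided by $G(z)$. Extend $G$ by $0$ to the negative half-line. Then $F(t)=\int G(z+t)\,\mu(\ud z)$ is supported in $[-x,0]$, and
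$$\Lap F(\zeta)=\Lap G(\zeta)\,\Lap\mu(-\zeta).$$
If $\lambda\to\infty$, the function $\Lap G$ is entire. By Lindel\"of's theorem \cite{Le}, an entire quotient of two entire functions of exponential type is of exponential type. If $\mu\neq0$, we would thus have $\int G(t)e^{rt}\,\ud t\leq Ce^{Cr}$ for all $r>0$. This is impossible because $G$ is positive on $[0,\infty)$. Hence $\mu=0$.

\subsection{Upper bound}

Let $N=\lfloor N_0\rfloor-C_3$ for a large integer $C_3$, and set $h=2N\kappa^N$ and $J=\lceil h^{-3}\rceil$. We select the first $J$ indices $i\leq n$ such that $\bar Z_i\leq h$. Let us check that they exist with high probability.

\smallskip

Since $\lambda\geq1/L$, each $S_i$ has conditional mean at most $L$. Thus $\E\bar Z_i\leq C$, and $\max_{i\leq n}\bar Z_i\leq n^2$ with probability $1-O(1/n)$. Cut the first $n-1$ flights into blocks of length $N'+N$, where $N'=O(\log n)$ satisfies $\kappa^{N'}n^2\leq1$. Consider a block that starts with $\bar Z\leq n^2$. By Markov's inequality, $\bar Z\leq N$ after $N'$ steps with conditional probability at least $1/2$. A burst then follows with conditional probability at least $c^N\kappa^{N(N+1)/2}$, and \eqref{eq:burst} provides an index with $\bar Z_i\leq h$.

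Call a block successful if this happens or if it starts with $\bar Z>n^2$. The number of successful blocks dominates a binomial variable whose mean is at least
$$n\,\kappa^{N^2/2}e^{-CN}\geq\kappa^{-C_3N}e^{-CN}\geq2J,$$
provided that $C_3$ is large. By Chebyshev's inequality, the $J$ indices exist with probability $1-O(h^3)$.

\smallskip

Summing over the selected indices, set
$$\widehat f=\frac1{Jh}\sum\one_{\{x_0<S_i\leq x_0+h\}}\qquad\text{and}\qquad\widehat G=\frac1J\sum\one_{\{S_i>x_0\}} .$$
The selection is predictable, so the martingale parts of these sums have second moments $O(1/(Jh))=O(h^2)$. Given the past and $Z_i=z\leq h$, the density of $S_i$ is $(\lambda G)(z+t)/G(z)$. When the $J$ indices exist, the compensators are therefore within $Ch^{\min(s,1)}$ of $(\lambda G)(x_0)$ and $G(x_0)$. The ratio $\widehat f/\max(\widehat G,e^{-Lx_0})$, truncated to $[0,L]$, has risk $O(h^{\min(s,1)})$.

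\subsection{Lower bound}

Let now $N=\lceil N_0\rceil+C_3$ and $h=N\kappa^N$. Choose $\lambda_0\in\Lambda_s$ such that $|\lambda_0(x_0+h)-\lambda_0(x_0)|\geq ch^{\min(s,1)}$ for small $h$. The first process has rate $\lambda_0$, jumps from $x$ to $\kappa x$, and starts at $1$. The second one has rate $\lambda_0(\cdot+h)$, jumps from $x$ to $(\kappa(x+h)-h)_+$, and starts at $1-h$. Both belong to the class. They can be coupled so that the second equals the first minus $h$, with the same jump times, until the first one jumps below $h$.

\smallskip

For the first process, $Z_{i+1}\geq\sum_{j=1}^{\min(i,N)}\kappa^jS_{i+1-j}$, and each $S_i$ has conditional density at most $L$. For $i<N$, the term $j=1$ gives $\prob(Z_{i+1}<h)\leq Lh/\kappa$. For $i\geq N$, the formula for the volume of a simplex gives
$$\prob(Z_{i+1}<h)\leq\frac{L^Nh^N\kappa^{-N(N+1)/2}}{N!}\leq(eL)^N\kappa^{N(N-1)/2}.$$
For $C_3$ large, the sum of these probabilities over $i\leq n$ tends to $0$. The total variation distance between the two laws of $(S_1,\dots,S_n)$ then tends to $0$, while the two jump rates at $x_0$ differ by at least $ch^{\min(s,1)}$. This proves the lower bound.

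\end{document}
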